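# Subcodes of Fixed-Order Reed-Muller Codes: Limits of Recursive and Low-Degree Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subcodes of Reed-Muller codes of fixed order $r\ge2$ and growing length $n$ on a Gaussian channel with noise power $n^{1-\varepsilon}$, where $0<\varepsilon<1/2$. Recursive decoding with polynomial lists retains at most a fraction $(2\varepsilon)^r$ of the information bits, whichever subcode is used. Piecewise affine subcodes retain a fraction $r\varepsilon^{r-1}-(r-1)\varepsilon^r$ with complexity $O(n\log n)$.

Our main results are converse bounds for all linear subcodes in a restricted model of statistical-query type. The decoder evaluates polynomially many adaptively chosen polynomials of fixed degree, and must tolerate an error of one standard deviation in each. In this model the best fraction for $r=2$ is exactly $\max\{4\varepsilon^2,\,2\varepsilon-\varepsilon^2\}$, so the expurgation of Dumer and Shabunov is optimal up to noise power $n^{3/5}$ and no further. In the same model, piecewise affine subcodes of any order are optimal within a factor $2^{r-1}$, and for each fixed degree they are asymptotically optimal as $\varepsilon\to0$.

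## 1 Introduction

Let $\mathrm{RM}(r,m)$ denote the Reed-Muller code of length $n=2^m$, dimension $k(r,m)=\sum_{i\le r}\binom mi$ and distance $2^{m-r}$. Throughout, the order $r\ge2$ is fixed and $m\to\infty$. Symbols $\pm1$ are sent over a Gaussian channel with noise power
$$\sigma^2=n^{1-\varepsilon},\qquad 0<\varepsilon<1/2\ \text{ fixed}.$$
A sequence of subcodes $C\subseteq \mathrm{RM}(r,m)$ *retains a fraction* $\kappa$ if $\log_2|C|/k(r,m)\to\kappa$. Our goal is to find how large $\kappa$ can be when decoding has to be fast.

Maximum-likelihood decoding retains all bits, since its error probability is at most $2^{k(r,m)}\exp(-2^{m-r}/2\sigma^2)\to0$. Fast algorithms sustain much less noise. The algorithm of Sidel'nikov and Pershakov [4] reaches noise power $n^{1/2}$ for $r=2$. Recursive decoding [1, 3] reaches $n^{1/2^{r-1}}$. Both estimates omit logarithmic factors. Projection-aggregation decoding [5, 6] also relies on products of received symbols.

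To sustain more noise, Dumer and Shabunov [1, 2] proposed *expurgation*: the information bits that come first in the recursion are set to zero. They computed the gain from removing one bit and chose further bits by simulation. Other subcodes have been designed since, including products of shorter RM codes for low-capacity channels [7], recursive subproducts [8] and, at fixed rates, tensor RM codes [9]. On the negative side, Ivanov and Urbanke [10] showed that recursive decoding of symmetric codes of fixed rate needs exponential lists to reach maximum-likelihood performance. We know of no earlier work that determines the best trade-off between noise and dimension over all linear subcodes.

We first prove that recursive decoding with polynomial lists retains at most a fraction $(2\varepsilon)^r$, on any subcode. For $r=2$, expurgation attains this bound. By contrast, piecewise affine subcodes retain
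$$\beta_r(\varepsilon)=r\varepsilon^{r-1}-(r-1)\varepsilon^r .$$
For small $\varepsilon$ this is larger by a factor of order $1/\varepsilon$. The construction is elementary and slightly enlarges product subcodes of the kind used in [7]. The main work is to show that it can hardly be improved.

We do this for *stable decoders*, defined in Section 4. Such a decoder evaluates adaptively chosen polynomials of degree at most $w$ in the channel outputs. It must succeed whenever each value is within one standard deviation of its mean. Let $\kappa_{r,w}(\varepsilon)$ be the supremum of the fractions retained by linear subcodes that have stable decoders with $n^{O(1)}$ evaluations. We prove that
$$\kappa_{2,w}(\varepsilon)=\max\{4\varepsilon^2,\ 2\varepsilon-\varepsilon^2\}\qquad(w\ge2), \tag{1}$$
that $\kappa_{r,1}(\varepsilon)=\beta_r(\varepsilon)$, and that for all $r$ and $w$,
$$\beta_r(\varepsilon)\le\kappa_{r,w}(\varepsilon)\le\min\{\beta_r(2\varepsilon),\ \beta_r(\varepsilon)+4w(5\varepsilon)^r\}. \tag{2}$$
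These converse bounds need no unproved assumption, but they do not cover arbitrary polynomial-time decoders.

The model combines statistical queries [11, 12] with low-degree polynomials [13, 14]. As usual in that area, a lower bound follows from a large family of nearly orthogonal signals. The difficulty is to find such a family inside an *arbitrary* subcode. The bias estimates of [15] concern the full RM code. Briët's theorem [16] applies to arbitrary spaces of tensors, but for ranks linear in $m$ it gives only a subspace of bounded dimension. It also requires a fraction of order $\varepsilon$, whereas we need $\varepsilon^{r-1}$.

Section 2 bounds recursive decoding, and Section 3 describes the two families of subcodes. Section 4 introduces stable decoders. Sections 5 and 6 prove (1) and (2).

## 2 Recursive structure and its limits

Positions are points of $X=\mathbb F_2^m$. Codewords are the functions $c=(-1)^f$ with $\deg f\le r$, so a linear code is a group under pointwise multiplication. The received vector is $y=c+\sigma z$, where $z$ is standard normal. We write
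$$t=\varepsilon m,\qquad \langle g,g'\rangle=\frac1n\sum_x g(x)g'(x),\qquad \|g\|^2=\langle g,g\rangle .$$
Thus $n/\sigma^2=2^t$.

Splitting along $x_1$ gives $c=(u^1,u^1v^1)$, with $u^1\in\mathrm{RM}(r,m-1)$ and $v^1\in\mathrm{RM}(r-1,m-1)$. Splitting $u^1$ along $x_2$ gives $u^2,v^2$, and so on. After $s$ steps, $c$ is specified by its *prefix* $\pi(c)=(v^1,\dots,v^s)$ and by $u^s\in\mathrm{RM}(r,m-s)$.

The list decoder of [1, 2] keeps at most $L$ records. Each record carries a vector $\rho=(\rho',\rho'')$ of log-likelihood ratios, initially $2y/\sigma^2$. The next $v$-component is decoded from
$$\rho^v=2\,\mathrm{artanh}\big(\tanh(\rho'/2)\tanh(\rho''/2)\big),$$
or from $\rho^v=\rho'\rho''$ in the simplified version. A record with estimate $\hat v$ then continues with $\rho^u=\rho'+\hat v\rho''$.

While $v^1,\dots,v^s$ are processed, the list is extended and pruned using only the vectors $\rho^v$ and the bits already chosen. We allow any rule of this form, including rules adapted to the subcode. Every final candidate extends a surviving record.

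**Theorem 2.1.** *Let $h=\lceil2t\rceil$ satisfy $r\le h\le m$, and let $c$ be uniform in any subset $C\subseteq\mathrm{RM}(r,m)$. Recursive decoding with $L$ records has $c$ in its final list with probability at most*
$$e^{1/4}\big(L\,2^{k(r,h)}/|C|\big)^{1/2}.$$

*Proof.* Put $s=m-h$, and let $\mathcal L(y)$ be the set of prefixes that survive after $v^s$ is processed. Let $\chi$ be any $\pm1$-valued function of the last $h$ variables, and replace $y$ by $\chi y$. In each of the first $s$ splittings, $\rho'$ and $\rho''$ change sign at the same positions. So $\rho^v$ is unchanged and $\rho^u$ is multiplied by $\chi$. By induction, $\mathcal L(\chi y)=\mathcal L(y)$.

Now choose the $2^h$ values of $\chi$ independently and uniformly. Let $\Lambda_c$ be the density of $\chi y$ relative to pure noise, and let $\mathbb E_0$ denote expectation under pure noise. With an independent copy $\chi'$, Gaussian integration gives
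$$\mathbb E_0\Lambda_c^2=\mathbb E\exp\big(2^t\langle\chi,\chi'\rangle\big)=\big(\cosh 2^{t-h}\big)^{2^h}\le\exp(2^{2t-h-1})\le e^{1/2}.$$
The correct prefix survives with probability
$$\mathbb E_{c\in C}\,\mathbb E_0\big[\Lambda_c\cdot 1\{\pi(c)\in\mathcal L\}\big].$$
For each received vector, at most $L2^{k(r,h)}$ codewords have their prefix in $\mathcal L$. The Cauchy–Schwarz inequality completes the proof. ∎

Hence reliable decoding with $\log L=o(m^r)$ retains at most a fraction $(2\varepsilon)^r$. By the union bound, the same holds if $2^{o(m^r)}$ fixed affine permutations are decoded with separate lists.

## 3 Subcodes and their decoding

We use Gaussian hypercontractivity [18, Chapter 5]. It states that a polynomial $P$ of degree at most $w$ in Gaussian variables satisfies
$$(\mathbb E|P|^p)^{1/p}\le(p-1)^{w/2}(\mathbb EP^2)^{1/2},\qquad p\ge2. \tag{3}$$
Hadamard coefficients are normalized by the length. A word of a biorthogonal code then has one coefficient $\pm1$ and all others zero.

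**1. Expurgated subcodes.** Let $r=2$ and set $v^1,\dots,v^{m-h}$ to the all-one word. The resulting subcode $\mathcal E(h)$ consists of the polynomials of degree at most two in the last $h$ variables. We decode it by the simplified recursion of [1], with one Hadamard transform for each remaining $v$-component.

**Theorem 3.1.** *For $h=\lfloor2t-3\log_2m\rfloor$, the subcodes $\mathcal E(h)$ retain a fraction $4\varepsilon^2$ and are decoded with vanishing error probability in $O(n\log n)$ operations.*

*Proof.* The dimension is $k(2,h)$. Suppose that all decisions have been correct and that $g$ variables remain, where $1\le g\le h$. After scaling, the current vector is $u^{m-g}$ plus independent noise of variance $2^{g-t}$.

The product of its halves has independent entries, with mean $v^{m-g+1}$ and variance $2\cdot2^{g-t}+2^{2(g-t)}$. Each Hadamard coefficient is therefore a quadratic polynomial in $y$ with mean in $\{0,\pm1\}$ and variance
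$$2^{2-t}+2^{g+1-2t}=O(m^{-3}).$$
The last symbol $u^m$ is observed with variance $2^{-t}$.

By (3) with $p=m$, each of these $2^h$ quantities deviates by $1/2$ or more with probability at most $(O(m^{-1/2}))^m$. The union bound finishes the proof. ∎

**2. Piecewise affine subcodes.** Let $\mathcal M(a)$ be spanned by the monomials of degree at most $r$ that contain at most one of the variables $x_{a+1},\dots,x_m$. Such functions are said to be of Maiorana–McFarland type. We have
$$\dim\mathcal M(a)=k(r,a)+(m-a)\,k(r-1,a).$$
Fixing $x_1,\dots,x_a$ leaves a word of the biorthogonal code of length $2^{m-a}$.

> **Algorithm for $\mathcal M(a)$.**
> 1. Split $y$ into $2^a$ blocks according to $(x_1,\dots,x_a)$.
> 2. Decode each block in $\mathrm{RM}(1,m-a)$ by the fast Hadamard transform.
> 3. Output the decoded blocks.

**Theorem 3.2.** *For $a=\lfloor t-\log_2(4m)\rfloor$, the subcodes $\mathcal M(a)$ retain a fraction $\beta_r(\varepsilon)$. The algorithm uses $O(n\log n)$ operations and errs with probability at most $(2/e)^m$.*

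*Proof.* The retained fraction is $\varepsilon^r+r\varepsilon^{r-1}(1-\varepsilon)=\beta_r(\varepsilon)$. Two words of a block differ in at least $2^{m-a-1}$ positions. So the pairwise error probability is at most $\frac12\exp(-2^{t-a-2})\le\frac12e^{-m}$. All blocks together have fewer than $2n$ competing words. ∎

## 4 Stable decoding

For $\mu\in\mathbb R^X$, let $\mathbb E_\mu$ and $\mathrm{sd}_\mu$ denote the mean and standard deviation when $y=\mu+\sigma z$. Uniform averaging over a set $S$ of codewords is written $\mathbb E_{c\in S}$.

A *test* of degree $w$ is a real polynomial $P(y)$ of degree at most $w$. A reply to this test is *admissible* for $c$ if it lies within $\mathrm{sd}_cP$ of $\mathbb E_cP$.

**Definition.** A *stable decoder of degree $w$* for $C$ chooses tests of degree $w$ one after another and sees only the replies. It must output $c$ for every $c\in C$ and every sequence of replies admissible for $c$. Its other computations are unrestricted.

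Both decoders of Section 3 are stable and use at most $n$ tests. Indeed, their Hadamard coefficients have means in $\{0,\pm1\}$ and standard deviations below $1/2$. For $\mathcal M(a)$ the variance is $2^{a-t}\le1/(4m)$. The degrees are $2$ and $1$, respectively. This proves the lower bounds in (1) and (2).

The model permits decision feedback, enumeration of candidates and permutations of positions. For example, the simplified recursion computes only polynomials of degree at most $2^r$ once its earlier decisions are fixed. The essential restrictions are the degree and the required tolerance.

The next lemma adapts the average-correlation argument of [12], using the Hermite calculation of [13].

**Lemma 4.1.** *Let $D$ be a linear code with $|D|\ge4$. Let $\mu\in\mathbb R^X$, and put $b(c,c')=\langle c-\mu,c'-\mu\rangle$. Let $0<\theta\le1$ and $\gamma\le9^{-w}/32$. Suppose that every $S\subseteq D$ with $|S|\ge\theta|D|$ satisfies*
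$$\big(\mathbb E_{c,c'\in S}\,b(c,c')^{2w}\big)^{1/2w}\le\gamma2^{-t}. \tag{4}$$
*Then every stable decoder of degree $w$ for a code containing $D$ needs more than $1/(4\theta)$ tests.*

*Proof.* Let $\Lambda_c^{(i)}$ be the Hermite component of degree $i$ of the likelihood ratio of $c$ against $\mu$. The generating function of Hermite polynomials gives
$$\mathbb E_\mu\Lambda_c^{(i)}\Lambda_{c'}^{(i)}=(2^tb(c,c'))^i/i!\,.$$
Take a polynomial $R$ of degree at most $2w$, a set $S$ as above, and weights $|\chi(c)|\le1$. The Cauchy–Schwarz inequality and (4) give
$$\big|\mathbb E_{c\in S}\,\chi(c)(\mathbb E_cR-\mathbb E_\mu R)\big|\le\Big(\sum_{i=1}^{2w}\frac{\gamma^i}{i!}\Big)^{1/2}\mathrm{sd}_\mu R\le\sqrt{2\gamma}\ \mathrm{sd}_\mu R. \tag{5}$$
Let $\chi(c)$ be the sign of the difference. It follows that fewer than $\theta|D|$ words satisfy $|\mathbb E_cR-\mathbb E_\mu R|>\sqrt{2\gamma}\,\mathrm{sd}_\mu R$.

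Consider a nonconstant test $P$, normalized so that $\mathbb E_\mu P=0$ and $\mathrm{sd}_\mu P=1$. By (3), $\mathrm{sd}_\mu(P^2)\le3^w$. Apply the preceding conclusion to $P$ and $P^2$. For all but $2\theta|D|$ words,
$$|\mathbb E_cP|\le1/12,\qquad\mathbb E_cP^2\ge3/4.$$
The reply $\mathbb E_\mu P$ is admissible for all these words.

Give this reply to every test. After at most $1/(4\theta)$ tests, all replies are still admissible for at least half of $D$. The decoder cannot distinguish these words. ∎

Condition (4) also has a consequence on the actual channel. Let $c$ be uniform in $D$, and let $\chi(c)=\pm1$ be any information bit of $D$. Then (5), with $S=D$, shows that a normalized test $P(y)$ has variance at least $1/2$ and covariance at most $\sqrt{2\gamma}$ with $\chi(c)$. So no polynomial of degree at most $w$ has correlation above $2\sqrt\gamma$ with this bit. In every application of the lemma below, $\gamma=n^{-\Omega(1)}$.

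## 5 Analysis for the second order

A polynomial $f$ of degree at most two has an alternating matrix $B$, defined by
$$x^{\mathsf T}Bx'=f(x+x')+f(x)+f(x')+f(0).$$
Squaring the character sum gives the standard estimate
$$|\langle(-1)^f,1\rangle|\le2^{-\mathrm{rank}(B)/2}. \tag{6}$$

We use a theorem of de Seguins Pazzis [17]. *Over any field, a linear space of alternating $m\times m$ matrices of rank at most $2\nu<m$ has dimension at most*
$$G(m,\nu)=\max\Big\{\binom{2\nu+1}2,\ \binom\nu2+\nu(m-\nu)\Big\}. \tag{7}$$
This is also the Erdős–Gallai bound for graphs with matching number $\nu$. Its two terms correspond to the two subcodes of Section 3.

The theorem yields one matrix of high rank, whereas we need almost all matrices to have high rank. We obtain this by dependent random choice [19].

**Lemma 5.1.** *Let $\mathcal A$ be a linear space of binary $m\times m$ matrices, and let $\nu,l$ be positive integers with $l^2>m$. Suppose that a fraction at least $2^{-l^2}$ of $\mathcal A$ has rank at most $2\nu$. Then $\mathcal A$ has a subspace of codimension at most $lm$ in which every rank is at most $2\nu+2l$.*

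*Proof.* Choose $x_1,\dots,x_l\in X$ independently and uniformly, and put
$$\mathcal A'=\{B\in\mathcal A:Bx_1=\dots=Bx_l=0\}.$$
Its codimension is at most $lm$. A given $B$ lies in $\mathcal A'$ with probability $2^{-l\,\mathrm{rank}B}$, so $\mathbb E|\mathcal A'|\ge2^{-l^2-2\nu l}|\mathcal A|$.

Call a matrix bad if its rank exceeds $2\nu+2l$. The expected number of bad matrices in $\mathcal A'$ is at most
$$2^{-2\nu l-2l^2}|\mathcal A|\le2^{-l^2}\,\mathbb E|\mathcal A'|.$$
For some choice of the vectors, the bad fraction of $\mathcal A'$ is therefore less than $2^{-m}$.

If this $\mathcal A'$ contained a bad matrix, some minor of order above $2\nu+2l$ would be a nonzero Boolean function on $\mathcal A'$ of degree at most $m$. By the minimum distance of RM codes, it would be nonzero on a fraction at least $2^{-m}$. This is a contradiction. ∎

**Theorem 5.1.** *Suppose that linear subcodes $C\subseteq\mathrm{RM}(2,m)$ retain a fraction*
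$$\kappa>\kappa^*(\varepsilon):=\max\{4\varepsilon^2,\ 2\varepsilon-\varepsilon^2\}.$$
*Then there is $\alpha>0$ such that, for large $m$, every stable decoder of degree at most $\alpha m$ needs at least $2^{\alpha m^2}$ tests. In particular, (1) holds.*

*Proof.* Choose $\eta>0$ with $\varepsilon+2\eta<1/2$ and $\kappa^*(\varepsilon+2\eta)+2\eta<\kappa$. Put $l=\lceil\eta m\rceil$ and $\nu=\lceil t\rceil+l$.

The matrices of the words of $C$ form a space $\mathcal A$ of dimension at least $\dim C-m-1$. For large $m$ this exceeds $lm+G(m,\nu+l)$. By (7) and Lemma 5.1, a fraction less than $2^{-l^2}$ of $\mathcal A$ has rank at most $2\nu$. Hence, by (6), each $c\in C$ satisfies $|\langle c,c'\rangle|\le2^{-\nu}$ for all but $2^{-l^2}|C|$ words $c'\in C$.

Take $D=C$, $\mu=0$, $\theta=2^{-l^2/2}$ and $w=\lfloor l^2/2m\rfloor$. Since $\nu\le m/2$, every $S$ with $|S|\ge\theta|C|$ satisfies
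$$\mathbb E_{c,c'\in S}\langle c,c'\rangle^{2w}\le2^{-2w\nu}+2^{-l^2/2}\le2\cdot2^{-2w\nu}.$$
Thus (4) holds with $\gamma=2^{1-l}$. Also $w\le l/8$, so $\gamma\le9^{-w}/32$ for large $m$. By Lemma 4.1, more than $2^{l^2/2-2}$ tests are needed. ∎

The two terms of $\kappa^*$ are equal at $\varepsilon=2/5$. So expurgation retains the best fraction available to stable decoders if $\varepsilon\ge2/5$, and a strictly smaller one otherwise.

## 6 Analysis for an arbitrary order

Taking $D=C$ and $\mu=0$ no longer suffices. For instance, all multiples of $x_1$ vanish on half of the positions, so their codewords are strongly correlated. We have to find a suitable subcode and discard the positions where it is constant.

For a linear code $D$, let $\mathrm{supp}\,D$ be the set of positions where some word equals $-1$. For $\Omega\subseteq X$, let $D|_\Omega$ be the restriction of $D$ to $\Omega$, and let $D_\Omega$ be the subcode of words equal to $1$ on $\Omega$.

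We will construct a random set $\Omega$ that reveals few information bits but nearly determines the mean of any given linear test. A subcode that is too large to be revealed by $\Omega$ will then be hard to decode.

**1. Choice of the subcode.**

**Lemma 6.1.** *Let $C$ be linear, let $0<\delta<1$, and let $\Omega$ be a random set that always satisfies $\dim C|_\Omega\le R$. There is a linear subcode $D\subseteq C$ with $\dim D\ge(1-\delta)\dim C-R$ such that*
$$q(x):=\Pr\{x\in\mathrm{supp}\,D_\Omega\}\ge\delta\qquad\text{for all }x\in\mathrm{supp}\,D.$$

*Proof.* Choose $D$ to maximize $\Gamma(D)=\mathbb E\dim D_\Omega-\delta\dim D$. Then
$$\dim D\ge\Gamma(D)\ge\Gamma(C)\ge(1-\delta)\dim C-R.$$
For $x\in\mathrm{supp}\,D$, passing to $D_{\{x\}}$ lowers $\dim D$ by one. It lowers $\dim D_\Omega$ by one if $x\in\mathrm{supp}\,D_\Omega$, and leaves it unchanged otherwise. So $\Gamma$ changes by $\delta-q(x)$, which cannot be positive. ∎

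**2. Sampling on parallel flats.** Let $F$ be spanned by $a\le m$ independent uniform vectors. Let $Z=(z_1,\dots,z_M)$ be a further independent uniform sample, with $M=\lceil m^{3/2}\rceil$. The set $F+Z$ is a union of $M$ parallel flats.

To bound the dimension of the restriction, enlarge $F$ to dimension $a$ if necessary, and choose coordinates $(u,z)$ in which $F=\{z=0\}$. Write $f=\sum_Iu^If_I(z)$ with $\deg f_I\le r-|I|$. The restriction of $f$ is determined by the constants $f_I$ with $|I|=r$, the affine functions $f_I$ with $|I|=r-1$, and $M$ values of each remaining $f_I$. Therefore
$$\dim\mathrm{RM}(r,m)|_{F+Z}\le\binom ar+(m-a+1)\binom a{r-1}+Mk(r-2,a)=\big(\beta_r(a/m)+o(1)\big)k(r,m). \tag{8}$$

Fix $\eta>0$ and an integer $j\ge1$. Put
$$l=\lceil\eta m\rceil,\qquad\Delta=2^{j+3}\,2^{(l-a)/2},$$
and let $m$ be large in terms of $\eta$ and $j$.

**Lemma 6.2.** *To each $g:X\to\mathbb R$ with $\|g\|\le1$ one can assign an event $\mathcal G(g)$, determined by $(F,Z)$ and of probability at least $1-2^{1-lj}$, with the following property. If $\mathcal G(g)$ and $\mathcal G(g')$ hold and $g=g'$ on $F+Z$, then $|\langle g-g',1\rangle|\le\Delta$.*

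*Proof.* Put $\lambda=2^{l-a}$ and $\hat g(\xi)=\langle g,(-1)^{\xi\cdot x}\rangle$. Let
$$W=\sum\hat g(\xi_1)^2\cdots\hat g(\xi_j)^2,$$
where the sum is over ordered, linearly independent $j$-tuples in $F^\perp$. Any independent $j$-tuple lies in $F^\perp$ with probability $2^{-aj}$. Parseval's identity gives $\mathbb EW\le2^{-aj}$, so $W<\lambda^j$ with probability at least $1-2^{-lj}$.

If $W<\lambda^j$, some subspace $\Xi\subseteq F^\perp$ of dimension less than $j$ satisfies
$$\sum_{\xi\in F^\perp\setminus\Xi}\hat g(\xi)^2\le\lambda.$$
Otherwise, summing successively over $\xi_j,\dots,\xi_1$ would give $W>\lambda^j$. Choose such a $\Xi$ as a function of $g$ and $F$.

The average of $g$ over $F+z$ equals $\sum_{\xi\in F^\perp}\hat g(\xi)(-1)^{\xi\cdot z}$. Write it as $g_0(z)+g_1(z)$, where $g_0$ collects the terms in $\Xi$. Then $g_0$ has the same mean as $g$ and is constant on the cosets of $\Xi^\perp$. Also $\|g_1\|^2\le\lambda$, so $|g_1|>\Delta/2$ on a fraction at most $4^{-j}/16$ of $X$.

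Let $\mathcal G(g)$ be the event that:

- $W<\lambda^j$;
- at most $4^{-j}M/8$ of the points $z_i$ have $|g_1(z_i)|>\Delta/2$;
- every flat of codimension at most $2j$ contains at least $4^{-j}M/2$ of the points $z_i$.

There are at most $(2n)^{2j}$ such flats. Given any $F$ that meets the first condition, the Chernoff bound shows that the other two fail with probability at most $((2n)^{2j}+1)e^{-\Omega(M)}\le2^{-lj}$.

Now suppose that $\mathcal G(g)$ and $\mathcal G(g')$ hold and that $g=g'$ on $F+Z$. Then $g_0+g_1=g_0'+g_1'$ at every $z_i$. Each coset of $(\Xi+\Xi')^\perp$ contains some $z_i$ at which both $|g_1|$ and $|g_1'|$ are at most $\Delta/2$. The function $g_0-g_0'$ is constant on this coset. Hence $|g_0-g_0'|\le\Delta$ everywhere, and it remains to take the mean. ∎

**Lemma 6.3.** *Let $c$ be uniform on a coset of a linear code $H$, independently of $(F,Z)$. Put $U=\mathrm{supp}\,H_{F+Z}$. For every fixed $\psi:X\to\mathbb R$,*
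$$\mathbb E\big(|\langle\psi1_U,c\rangle|-\Delta\|\psi\|\big)_+\le2^{3-lj}\|\psi\|,$$
*where $(x)_+=\max(x,0)$.*

*Proof.* Assume that $\|\psi\|=1$. Obtain $c'$ by multiplying $c$ by a uniform word of $H_{F+Z}$. Then $c'$ is also uniform on the coset and independent of $(F,Z)$. It agrees with $c$ on $F+Z$, and
$$\mathbb E[c-c'\mid c,F,Z]=1_Uc.$$
Both $\mathcal G(\psi c)$ and $\mathcal G(\psi c')$ hold except with probability $2^{2-lj}$. When they hold, $|\langle\psi,c-c'\rangle|\le\Delta$. In any case this quantity is at most $2$. Jensen's inequality completes the proof. ∎

**3. The converse bounds.**

**Theorem 6.1.** *For fixed $r\ge2$, $w\ge1$ and $0<\varepsilon<1/2$:*

(a) $\kappa_{r,1}(\varepsilon)=\beta_r(\varepsilon)$;

(b) $\kappa_{r,w}(\varepsilon)\le\beta_r(2\varepsilon)\le2^{r-1}\beta_r(\varepsilon)$;

(c) $\kappa_{r,w}(\varepsilon)\le\beta_r(\varepsilon)+4w(5\varepsilon)^r$.

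*Proof.* The lower bound in (a) is already known, and the second inequality in (b) follows from $\beta_r(x)=x^{r-1}(r-(r-1)x)$.

Suppose that linear subcodes $C$ retain a fraction $\kappa$ above the bound in question, and that they have stable decoders with at most $n^{K-1}$ tests. Take $w=1$ in case (a). Put
$$\theta=n^{-K},\qquad p=2w,\qquad\tau=2^{-t-l}.$$
We use $\Omega=A\cup(F+Z)$, where $A$ is independent of $(F,Z)$, with the following choices.

| Case | $a$ | $A$ |
|---|---|---|
| (a) | $\lceil t\rceil+2l$ | empty |
| (b) | $2\lceil t\rceil+3l$ | empty |
| (c) | $\lceil t\rceil+2l$ | union of the images of $T_1,\dots,T_{2p-1}$ |

Here the $T_i:\mathbb F_2^{a'}\to X$ are independent uniform affine maps, with $a'=\lceil5(t+l)\rceil$. The restriction of $C$ to each image has dimension at most $k(r,a')$.

By (8), we can choose $\eta,\delta>0$ so small that $2\varepsilon+3\eta<1$ and Lemma 6.1 gives a subcode $D$ of dimension $\Omega(m^r)$. Next choose $j$ so large that, for large $m$,
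$$\zeta:=2^{3-lj}/(\delta\theta)\le n^{-p}\le\tau^p .$$
The subcode $D$ does not depend on $j$. Put $\Delta_1=\Delta/\delta$. Then $\Delta_1^2=O(\tau)$ in cases (a) and (c), and $\Delta_1=O(\tau)$ in case (b). Implied constants depend only on the fixed parameters.

Let $Y=\mathrm{supp}\,D$ and $\mu=1_{X\setminus Y}$. For $c,c'\in D$, write $\tilde c=c-\mu=1_Yc$ and $b=\langle\tilde c,\tilde c'\rangle$. Define the random weight
$$\omega(x)=1\{x\in\mathrm{supp}\,D_\Omega\}/q(x)\quad(x\in Y),$$
with $\omega=0$ outside $Y$. Then $\mathbb E\omega=1_Y$ and $0\le\omega\le1/\delta$.

Let $\psi$ have norm at most $1$. It may depend on the maps $T_i$ and on $c|_A$. Given these data, a uniform $c\in D$ is uniform on a coset of $D_A$. Apply Lemma 6.3 to $H=D_A$ and to the function $\psi1_Y/q$, whose norm is at most $\|\psi\|/\delta$. Restricting $c$ to a fixed set $S$ with $|S|\ge\theta|D|$ increases the mean of a nonnegative variable at most $1/\theta$ times. Hence
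$$\mathbb E_{c\in S}\,\mathbb E_\Omega\big(|\langle\psi\omega,c\rangle|-\Delta_1\|\psi\|\big)_+\le\zeta. \tag{9}$$
For a fixed $\psi$, Jensen's inequality then gives
$$\mathbb E_{c\in S}\big(|\langle\psi,\tilde c\rangle|-\Delta_1\|\psi\|\big)_+\le\zeta. \tag{10}$$

*Case (a).* Up to scaling and an additive constant, a nonconstant test is $P=\langle\psi,y\rangle$ with $\|\psi\|=1$. Its standard deviation is $2^{-t/2}$, and $\mathbb E_cP-\mathbb E_\mu P=\langle\psi,\tilde c\rangle$. For large $m$ we have $2^{-t/2}-\Delta_1>\zeta$. So (10) shows that the reply $\mathbb E_\mu P$ is inadmissible for fewer than $\theta|D|$ words. As in Lemma 4.1, $n^{K-1}$ tests cannot suffice.

*Case (b).* Fix $S$ with $|S|\ge\theta|D|$. Apply (10) with $\psi=\tilde c'$ and average over $c'\in S$. The variable $(|b|-\Delta_1)_+$ is at most $1$ and has mean at most $\zeta$. Therefore
$$(\mathbb E_{c,c'\in S}\,b^p)^{1/p}\le\Delta_1+\zeta^{1/p}=O(\tau).$$
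Thus (4) holds with $\gamma=O(2^{-l})$. Lemma 4.1 requires more than $n^K/4$ tests, a contradiction.

*Case (c).* Fix $S$ as before, and put $b_*=(\mathbb E_{c,c'\in S}\,b^p)^{1/p}$. Again it suffices to prove that $b_*=O(\tau)$. Now $\Delta_1$ is only $O(\sqrt\tau)$, so we must gain this factor once from $c$ and once from $c'$. The set $A$ makes this possible.

The images of distinct points under $T_i$ are pairwise independent and uniform. So the average of $\tilde c(T_iu)\tilde c'(T_iu)$ over $u$ has mean $b$ and variance at most $2^{-a'}\le\tau^5$. It differs from $b$ by more than $\tau^2$ with probability at most $\tau$. The median $\hat b$ of the $2p-1$ averages therefore satisfies
$$|\hat b|\le1,\qquad\Pr\{|\hat b-b|>\tau^2\}\le(4\tau)^p .$$

Define
$$\psi_c=\mathbb E_{c'\in S}\,b^{p-1}\tilde c',\qquad\hat\psi_c=\mathbb E_{c'\in S}\,\hat b^{p-1}\tilde c'.$$
The function $\hat\psi_c$ has norm at most $1$ and depends on $c$ only through $c|_A$. So it can be used in (9). In what follows, $\mathbb E$ averages over $c,c'\in S$ and the random choices that define $\Omega$. The mean value theorem gives
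$$e_*:=\mathbb E\|\psi_c-\hat\psi_c\|\le\mathbb E|b^{p-1}-\hat b^{p-1}|\le p\tau^2(b_*+\tau)^{p-2}+2(4\tau)^p. \tag{11}$$

Since $\mathbb E_\Omega\omega=1_Y$, inequality (9) yields
$$b_*^p=\mathbb E\langle\psi_c\omega,c\rangle\le\mathbb E|\langle\hat\psi_c\omega,c\rangle|+e_*/\delta\le\Delta_1\mathbb E\|\psi_c\|+\zeta+O(e_*). \tag{12}$$

Next fix $c$ with $\psi_c\ne0$. Apply (10) to the unit vector $\phi=\psi_c/\|\psi_c\|$, with $c'$ as the random word. Since $|b|\le1$,
$$\|\psi_c\|=\mathbb E_{c'\in S}\,b^{p-1}\langle\phi,\tilde c'\rangle\le\Delta_1\mathbb E_{c'\in S}|b|^{p-1}+\zeta.$$
Hence $\mathbb E\|\psi_c\|\le\Delta_1b_*^{p-1}+\zeta$. Together with (11) and (12), this gives
$$b_*^p\le\Delta_1^2b_*^{p-1}+O(\zeta+e_*)=O\big(\tau(b_*+\tau)^{p-1}\big).$$
If $b_*\ge\tau$, division by $b_*^{p-1}$ gives $b_*=O(\tau)$. So this bound always holds, and Lemma 4.1 applies as in case (b). ∎

The proof of (b) also gives a fact about weights that involves no decoding model. Take $\psi=1$ in (10), and recall that $K$ is arbitrary. Then any linear subcodes that retain a fraction above $\beta_r(2\varepsilon)$ contain subcodes $D$ of dimension $\Omega(m^r)$ that are almost equidistant: all but a fraction $n^{-\omega(1)}$ of their words have weight within $n^{1-\varepsilon}$ of $|\mathrm{supp}\,D|/2$.

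## 7 Conclusion

For linear subcodes of the second order and stable decoders, removing the first bits of the recursion is the best choice up to noise power $n^{3/5}$. Beyond that point, piecewise affine subcodes are best. At noise power $n^{0.9}$, for example, recursive decoding with polynomial lists retains at most 4% of the information bits as $m\to\infty$. Piecewise affine subcodes retain 19%, and no linear subcode retains more under stable decoding with polynomially many tests of fixed degree.

For any fixed order $r$ and degree $w$, the best fraction satisfies $\kappa_{r,w}(\varepsilon)\sim r\varepsilon^{r-1}$ as $\varepsilon\to0$. Recursive decoding is limited to $(2\varepsilon)^r$.

Two problems remain open. The first is to find $\kappa_{r,w}(\varepsilon)$ exactly for $r\ge3$ and $w\ge2$, and in particular to decide whether it equals $\beta_r(\varepsilon)$ for small $\varepsilon$. The second is whether nonlinear subcodes, or polynomial-time decoders that are not stable, can retain more.
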